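# A doubly exponential speed-up by repetition-free rules in first-order rational Pavelka logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare Gerasimov's repetition-free hypersequent calculus G³Ł∀ with his earlier calculi G¹Ł∀ and G²Ł∀. We construct sentences of first-order Łukasiewicz logic, with a fixed number of logical symbols, that have G³Ł∀-proofs with $O(n)$ nodes but need at least $2^{2^n-1}$ quantifier rule applications in both earlier calculi. Conversely, we transform every G³Ł∀-proof of a sentence into a G²Ł∀-proof, which answers a question of Gerasimov. Up to a constant factor in the top exponent, our bounds match for the number of distinct sequents in proofs with regularly named parameters. They also match for the number of quantifier rule applications, provided that no implication containing a quantifier occurs positively. For the number of nodes, our upper bound is triply exponential.

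## 1. Introduction

First-order infinite-valued Łukasiewicz logic Ł∀ and its extension by rational truth constants, first-order rational Pavelka logic RPL∀, have several analytic hypersequent calculi. The calculus GŁ∀ of Baaz and Metcalfe [2] contains structural rules. Gerasimov [4] dispensed with these rules in a cumulative calculus G¹Ł∀ and a noncumulative calculus G²Ł∀. In both, instantiating $\forall$ on the left or $\exists$ on the right copies the rest of the sequent. His repetition-free calculus G³Ł∀ [5] avoids this copying. We abbreviate the last three calculi to $G^1$, $G^2$, and $G^3$.

For prenex sentences, avoiding repetition saves no quantifier rule applications: the proofs of Theorems 4 and 5 in [5] turn a $G^3$-proof into a $G^2$-proof without increasing their number. Problems 1 and 2 in [5] ask, in particular, whether every $G^3$-provable sentence is $G^2$-provable, and how proof complexity changes between the calculi. In the closest later work [6], Gerasimov showed by density elimination that $G^3$ proves the same sentences as $G^1$ and is conservative over GŁ∀. That argument is carried out in a cumulative calculus. We know of no work that settles the question for $G^2$ or gives lower bounds for these passages.

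We show that the equivalence of $G^2$ and $G^3$ extends to all sentences, but that beyond prenex sentences the number of quantifier rule applications can grow doubly exponentially. This speed-up comes from the absence of repetition alone. The conditions on proper parameters are the same in all three calculi, in contrast to the classical speed-ups obtained by relaxing such conditions [1].

The rest of this section fixes notation. In Section 2, we construct the hard sentences and their short $G^3$-proofs. In Section 3, we prove the lower bound using a random interpretation. In Section 4, we transform $G^3$-proofs into $G^2$-proofs. In Section 5, we show that the bounds match for two measures of proofs.

Formulas of RPL∀ are built from atomic ones, including truth constants $\bar r$, by $\to,\forall,\exists$. In Ł∀ the only truth constant is $\bar0$. Truth values lie in $[0,1]$, the quantifiers are interpreted by $\inf$ and $\sup$, and $|A\to B|=\min(1,1-|A|+|B|)$. We write $\neg A$ for $A\to\bar0$ and $A\vee B$ for $(A\to B)\to B$. Their values are $1-|A|$ and $\max(|A|,|B|)$.

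A *sequent* $\Gamma\Rightarrow\Delta$ is a pair of finite multisets whose members are formulas or *semipropositional variables*. An *hs-interpretation* gives variables $\mathfrak p$ of type 1 values in $(-\infty,1]$, and variables $\mathfrak q$ of type 0 values in $[0,+\infty)$. We regard a valuation of the individual variables as part of it. The *excess* of a sequent is
$$e(\Gamma\Rightarrow\Delta)=\sum_{F\in\Gamma}(|F|-1)-\sum_{F\in\Delta}(|F|-1),$$
and the sequent is *false* if its excess is positive. The componentwise union of sequents is written $S+S'$, so that $e(S+S')=e(S)+e(S')$.

A *hypersequent* is a finite multiset of sequents. It is *valid* if no hs-interpretation makes all its sequents false. A sequent without logical symbols is *atomic*. In all three calculi, a hypersequent is an *axiom* if its atomic sequents form a valid hypersequent.

The calculi $G^2$ and $G^3$ share four rules:
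$$\frac{\mathcal G\mid\Gamma,\mathfrak p\Rightarrow\Delta\mid B\Rightarrow\mathfrak p,A}{\mathcal G\mid\Gamma,A\to B\Rightarrow\Delta}\,(\to\Rightarrow),\qquad
\frac{\mathcal G\mid\Gamma\Rightarrow\Delta;\quad\mathcal G\mid\Gamma,A\Rightarrow B,\Delta}{\mathcal G\mid\Gamma\Rightarrow A\to B,\Delta}\,(\Rightarrow\to),$$
$$\frac{\mathcal G\mid\Gamma\Rightarrow[A]^x_a,\Delta}{\mathcal G\mid\Gamma\Rightarrow\forall xA,\Delta}\,(\Rightarrow\forall),\qquad
\frac{\mathcal G\mid\Gamma,[A]^x_a\Rightarrow\Delta}{\mathcal G\mid\Gamma,\exists xA\Rightarrow\Delta}\,(\exists\Rightarrow).$$
Their remaining rules, which we call *weak*, are
$$\frac{\mathcal G\mid\Gamma,\forall xA\Rightarrow\Delta\mid\Gamma,[A]^x_t\Rightarrow\Delta}{\mathcal G\mid\Gamma,\forall xA\Rightarrow\Delta}\,(\forall\Rightarrow)^2,\qquad
\frac{\mathcal G\mid\Gamma\Rightarrow\exists xA,\Delta\mid\Gamma\Rightarrow[A]^x_t,\Delta}{\mathcal G\mid\Gamma\Rightarrow\exists xA,\Delta}\,(\Rightarrow\exists)^2,$$
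$$\frac{\mathcal G\mid\Gamma,\mathfrak p\Rightarrow\Delta\mid\forall xA\Rightarrow\mathfrak p\mid[A]^x_t\Rightarrow\mathfrak p}{\mathcal G\mid\Gamma,\forall xA\Rightarrow\Delta}\,(\forall\Rightarrow)^3,\qquad
\frac{\mathcal G\mid\Gamma\Rightarrow\mathfrak q,\Delta\mid\mathfrak q\Rightarrow\exists xA\mid\mathfrak q\Rightarrow[A]^x_t}{\mathcal G\mid\Gamma\Rightarrow\exists xA,\Delta}\,(\Rightarrow\exists)^3.$$
Here $t$ is a closed term. The *proper symbol* of an application, that is, the parameter $a$ or the variable $\mathfrak p$ or $\mathfrak q$, does not occur in the conclusion.

The calculus $G^1$ is obtained from $G^2$ by keeping the principal sequent in the premises of the four shared rules. We allow variables of type 0 in $G^1$ and $G^2$. This does not affect proofs of hypersequents without such variables.

Proofs are trees. For a proof $D$, let $h(D)$ be its height, $Q(D)$ the number of its quantifier rule applications, and $\sigma(D)$ the number of distinct sequents that occur in $D$ but not in its root. We call $D$ *regular* if:

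(a) the proper symbol of an application occurs neither in its conclusion nor below it;

(b) applications with the same proper parameter have the same principal sequent and principal formula.

Giving all applications distinct new proper symbols makes any proof regular without changing $h$ or $Q$. Condition (b) allows different branches to share a parameter, but prevents $\sigma$ from identifying unrelated parameters.

We use the following results of [5].

**(F1)** The conclusion of an application of a $G^3$-rule is valid iff all its premises are valid [5, Lemma 1].

**(F2)** If the conclusion of an application of a $G^3$-rule has a $G^3$-proof of height at most $n$, then so does each premise [5, Lemma 4].

**(F3)** Every $G^1$-provable hypersequent without variables of type 0 is $G^3$-provable [5, Theorem 2].

Each backward application of a shared propositional rule removes a connective. Hence (F1) also gives:

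**(F4)** If the quantifier-free sequents of $\mathcal H$ form a valid hypersequent with $k$ connectives, then $\mathcal H$ has a proof of height at most $k$ by the shared propositional rules.

## 2. The sentences $A_n$ and their short $G^3$-proofs

We use a constant $c$, unary function symbols $s,d$, 11-ary function symbols $f,g$, and predicate symbols $O,R,P,P'$ of arities $0,3,6,6$. Put $\underline k=s^k(c)$. A bold letter denotes a tuple of length ten, as in $\mathbf y=(y_1,\dots,y_5,y'_1,\dots,y'_5)$. Let
$$\begin{aligned}
\Phi(u,x)&=\exists v\forall y\exists z\forall w\,P(u,x,v,y,z,w),\\
\Phi'(u,x)&=\forall v\exists y\forall z\exists w\,P'(u,x,v,y,z,w),\\
W&=\neg R(u,f(x,\mathbf y),z)\vee\bigvee_{i,j=1}^5\neg\bigl(P(u,x,\underline i,y_i,z,w_i)\to P'(u,x,\underline j,y'_j,z,w'_j)\bigr).
\end{aligned}$$
For $n\ge1$, define
$$\begin{aligned}
T_0&=\forall u\forall x\,(\Phi(u,x)\to\Phi'(u,x)),\\
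T_1&=\forall x\,R(\underline0,x,d(x)),\\
T_2&=\forall u\forall x\forall\mathbf y\forall z\forall\mathbf w\,\bigl(W\vee R(s(u),x,g(z,\mathbf w))\bigr),\\
T_3&=\forall z\,\neg R(\underline n,c,z).
\end{aligned}$$
Finally, let $N=O\vee\neg O$ and
$$S_n=(T_0,T_1,T_2,T_3\Rightarrow N),\qquad A_n=T_0\to(T_1\to(T_2\to(T_3\to N))).$$
The Ł∀-sentence $A_n$ depends on $n$ only through the numeral in $T_3$. A proof of $A_n$ means a proof of $\Rightarrow A_n$.

**Theorem 1.** *The sentence $A_n$ and the sequent $S_n$ have $G^3$-proofs with $O(n)$ nodes.*

*Proof.* All rules are applied backward. Four applications of $(\Rightarrow\to)$ lead from $\Rightarrow A_n$ to $S_n$. Each of the other four premises has an empty succedent. It becomes an axiom once $(\forall\Rightarrow)^3$ has replaced its at most three members by variables of type 1.

In $S_n$, apply $(\forall\Rightarrow)^3$ once to each $T_i$, with the term $c$. Among the resulting sequents are $T_i\Rightarrow\mathfrak p_i$ and
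$$\mathfrak p_0,\mathfrak p_1,\mathfrak p_2,\mathfrak p_3\Rightarrow N.\tag{1}$$
We build one main branch and keep (1) on it. Call an inequality *forced* if it holds whenever (1) and all the current atomic sequents are false. Call a variable $\mathfrak p$ *large* if $|\mathfrak p|>1/2$ is forced. Since $|N|\ge1/2$, each $\mathfrak p_i$ is large.

Applying $(\forall\Rightarrow)^3$ or $(\to\Rightarrow)$ to a sequent $C\Rightarrow\mathfrak p$ produces a sequent $\mathfrak p'\Rightarrow\mathfrak p$, which forces $|\mathfrak p'|>|\mathfrak p|$. So a bounded number of steps adds a sequent $C\Rightarrow\mathfrak p$ with $\mathfrak p$ large, where $C$ results from any chosen $T_i$ by instantiating all its leading quantifiers with chosen terms. The formula $T_i$ remains available for further use.

1\. Put $t_n=c$. For $k=n-1,\dots,0$, add the instance of $T_0$ at $\underline k,t_{k+1}$ and apply $(\to\Rightarrow)$. We obtain
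$$\Phi'(\underline k,t_{k+1})\Rightarrow\mathfrak p,\Phi(\underline k,t_{k+1})$$
with $\mathfrak p$ large. By the weak rules, instantiate $v$ in each of the two formulas with $\underline1,\dots,\underline5$. Then instantiate $y$ in the ten resulting formulas with new parameters $\mathbf a$, and put $t_k=f(t_{k+1},\mathbf a)$.

The displayed sequent has become an atomic sequent $\mathfrak p'\Rightarrow\mathfrak p,\mathfrak q$, which forces $|\mathfrak q|-|\mathfrak p'|<1/2$. We also have ten sequents
$$\mathfrak q_i\Rightarrow\exists z\forall w\,P(\underline k,t_{k+1},\underline i,a_i,z,w),\qquad
\forall z\exists w\,P'(\underline k,t_{k+1},\underline j,a'_j,z,w)\Rightarrow\mathfrak p'_j,\tag{2}$$
for which $|\mathfrak q_i|\le|\mathfrak q|$ and $|\mathfrak p'_j|\ge|\mathfrak p'|$ are forced.

2\. We construct terms $\rho_0,\dots,\rho_n$ so that $|R_k|>1/2$ is forced, where $R_k=R(\underline k,t_k,\rho_k)$. For $\rho_0=d(t_0)$, an instance of $T_1$ suffices.

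Given $\rho_k$ with $k<n$, take the sequents (2) for this $k$. Instantiate $z$ in them with $\rho_k$, and then $w$ with new parameters $\mathbf b$. For the resulting atoms $P_i,P'_j$, all the inequalities $|P_i|-|P'_j|<1/2$ are forced. Hence $|W_k|<1/2$ is forced for the instance $W_k$ of $W$ at $\underline k,t_{k+1},\mathbf a,\rho_k,\mathbf b$.

Put $\rho_{k+1}=g(\rho_k,\mathbf b)$ and add the instance $(W_k\to R_{k+1})\to R_{k+1}$ of $T_2$. Applying $(\to\Rightarrow)$ and then $(\Rightarrow\to)$ gives two premises, which contain, respectively,
$$R_{k+1}\Rightarrow\mathfrak p''\qquad\text{and}\qquad R_{k+1},W_k\Rightarrow R_{k+1},\mathfrak p'',$$
with $\mathfrak p''$ large. Falsity of the second sequent would give $|W_k|>1/2$, so the second premise has a proof of bounded size by (F4). The first premise forces $|R_{k+1}|>1/2$ and continues the main branch.

3\. Add the instance $\neg R_n$ of $T_3$ and close the main branch by (F4).

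Each value of $k$ contributed a bounded number of nodes. ∎

## 3. A lower bound for the calculi $G^1$ and $G^2$

**Theorem 2.** *Let $D$ be a $G^1$- or $G^2$-proof of $A_n$ or of $S_n$. Then $Q(D)\ge2^{2^n-1}$. If $D$ is regular, then also $\sigma(D)\ge2^{2^n-1}$.*

The short proof separated $\Phi$ from $\Phi'$, and so compared each of five instances of one with each of five instances of the other. In $G^1$ and $G^2$, the two formulas stay in one sequent, and few of these comparisons are available for any one tuple of parameters. We exploit this in three lemmas. Throughout them, $D$ is a fixed regular proof as in the theorem.

An application of $(\to\Rightarrow)$ to $\Phi(t,t')\to\Phi'(t,t')$ creates a sequent $\Phi'(t,t')\Rightarrow\mathfrak p,\Phi(t,t')$. Call this sequent occurrence and all its ancestors *paired*, and all other sequent occurrences *ordinary*.

A paired occurrence has the form $C'\Rightarrow\mathfrak p,C$. Each of $C,C'$ has a *stage* in $\{0,\dots,4\}$, namely the number of its quantifiers that have been instantiated. For $\delta\in\{2,4\}$, the *$\delta$-trace* of a formula of stage at least $\delta$ is the formula of stage $\delta$ from which it is obtained. The trace can be read off from the arguments of $P$ or $P'$.

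Define a graph $\mathfrak G_\delta$ as follows. For every paired occurrence in which both formulas have stage at least $\delta$, their $\delta$-traces are vertices joined by an edge.

**Lemma 1.** *For $\delta\in\{2,4\}$, the vertices of $\mathfrak G_\delta$ can be divided into leaders and followers so that every edge joins a leader to a follower, and every follower has exactly one neighbour.*

*Proof.* A vertex $C$ is created in a paired occurrence by an application of $(\Rightarrow\forall)$ or $(\exists\Rightarrow)$. Its proper parameter is the fourth argument of the predicate in $C$ if $\delta=2$, and the sixth if $\delta=4$. By regularity, all applications creating $C$ have the same principal sequent. If the other formula of that sequent has stage at least $\delta$, call $C$ a follower, and call the $\delta$-trace of that formula its partner. Otherwise call $C$ a leader.

Consider a paired occurrence that gives an edge, and follow its history from the sequent in which both stages were 0. The end of the edge that was created first is a leader. The other end is a follower, and its partner is that leader. ∎

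We now make random choices. A *place* is a pair $(k,t)$, where $k\ge0$ and $t$ is a closed term. A place of the form $(k,f(t,\mathbf a))$ is called a *site*, and is a *child* of $(k+1,t)$. Here $\mathbf a$ consists of arbitrary closed terms. Each place has at most one parent, so distinct places with the same first component have disjoint sets of descendants.

With the site $(k,f(t,\mathbf a))$ we associate ten distinct formulas of stage 2:
$$C_i=\exists z\forall w\,P(\underline k,t,\underline i,a_i,z,w),\qquad C'_j=\forall z\exists w\,P'(\underline k,t,\underline j,a'_j,z,w).$$
By Lemma 1, $\mathfrak G_2$ has no cycles. Thus any two of the $C_i$ and any two of the $C'_j$ include a pair $\{C_i,C'_j\}$ that is not an edge. Removing such pairs one at a time, we fix four disjoint pairs that are not edges. Independently at each site, *select* one of its four pairs uniformly at random.

Next we define certain closed terms, called *records*. The term $d(t)$ is a record with place $(0,t)$. If $\rho$ is a record with place $(k,f(t,\mathbf a))$, then each closed term $g(\rho,\mathbf b)$ is a record with place $(k+1,t)$. A record determines its place, whose first component is its *rank*.

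For a record $\rho$ with place $(k,f(t,\mathbf a))$ and any closed terms $\mathbf b$, call the ten formulas
$$P(\underline k,t,\underline i,a_i,\rho,b_i),\qquad P'(\underline k,t,\underline j,a'_j,\rho,b'_j)\qquad(1\le i,j\le5)\tag{3}$$
*atoms over $\rho$*. By induction on rank, we make the following definitions.

- Every record of rank 0 is *live*.
- An atom over $\rho$ is *requested* if $\rho$ is live and the 2-trace of the atom belongs to the pair selected at the place of $\rho$. No other atoms are requested.
- An atom is *blocked* if it is requested, it is a follower in $\mathfrak G_4$, and its neighbour is requested.
- The record $g(\rho,\mathbf b)$ is *live* iff at least one of the atoms (3) is blocked.

Neighbours in $\mathfrak G_4$ have the same first two arguments. So if they are atoms over records, these records have the same rank, and the induction is well founded.

**Lemma 2.** *A record of rank $k$ is live with probability at most $\pi_k=2^{1-2^k}$.*

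*Proof.* We prove simultaneously that liveness depends only on the selections at proper descendants of the record's place. Both assertions are clear for $k=0$.

Consider $g(\rho,\mathbf b)$, with place $(k+1,t)$. Let $\alpha$ be an atom in (3) that is blocked for some selections. Then $\alpha$ is a follower. Its unique neighbour $\beta$, which does not depend on the selections, is an atom over some record $\rho^*$. The places of $\rho$ and $\rho^*$ are both children of $(k+1,t)$. Together with the induction hypothesis, this proves the assertion about dependence.

The 2-traces of $\alpha$ and $\beta$ are adjacent in $\mathfrak G_2$, so they are never selected together at one site. Therefore the places of $\rho$ and $\rho^*$ are different. The following four events thus depend on disjoint sets of sites:

- $\rho$ is live;
- $\rho^*$ is live;
- the 2-trace of $\alpha$ is selected at the place of $\rho$;
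- the 2-trace of $\beta$ is selected at the place of $\rho^*$.

Let $\lambda_\alpha$ be the probability of the third event. The fourth has probability at most $1/4$. So $\alpha$ is blocked with probability at most $\lambda_\alpha\pi_k^2/4$.

Exactly two formulas are selected at a site, whence $\sum_\alpha\lambda_\alpha\le2$. Thus $g(\rho,\mathbf b)$ is live with probability at most $\pi_k^2/2=\pi_{k+1}$. ∎

Let $Z$ be the set of terms with which $T_3$ is instantiated in $D$.

**Lemma 3.** *For all selections, $Z$ contains a live record with place $(n,c)$.*

*Proof.* Suppose that this fails for some selections. Define an interpretation $M$ on the closed terms, with function symbols interpreted by themselves. Put $|O|=1/2$, and let the other predicates take values in $\{0,1\}$ as follows.

- $R$ has value 1 exactly on the triples $(\underline k,t,\rho)$ such that $\rho$ is a live record with place $(k,t)$.
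- A $P$-atom has value 1 iff it is requested and not blocked.
- A $P'$-atom has value 0 iff it is requested and not blocked.

1\. Every quantifier-free instance of $T_1$ has value 1. By our supposition, so does every instance of $T_3$ with a term from $Z$.

Consider a quantifier-free instance of $T_2$. If its disjunct $\neg R(\ldots)$ has value 0, then $z$ is instantiated with a live record $\rho$, and the $P$- and $P'$-atoms of the instance are those in (3). One $P$-atom and one $P'$-atom among them are requested. If either is blocked, then $g(\rho,\mathbf b)$ is live. Otherwise they have values 1 and 0, respectively, and the instance of $W$ has value 1. In every case the instance of $T_2$ has value 1.

2\. In an atomic paired occurrence $C'\Rightarrow\mathfrak p,C$ we have $|C'|\ge|C|$. Otherwise both atoms would be requested and not blocked, although by Lemma 1 one is a follower whose neighbour is the other.

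3\. We find a leaf of $D$ that is not an axiom. Call the four subformulas $T_i\to(\cdots\to N)$ of $A_n$ *tails*. Call a formula a *hypothesis* if it contains a quantifier and results from some $T_i$ by instantiating zero or more leading quantifiers. By induction from the root, every member of an ordinary occurrence is a variable of type 1, a quantifier-free sentence, a tail in the succedent, or a hypothesis in the antecedent.

We assign formal values to these members. Quantifier-free sentences get their values in $M$. Hypotheses obtained from $T_0$ get $3/4$, and all other hypotheses get 1. The values of tails are computed by the truth function of $\to$. For formulas with quantifiers, these need not be their values in $M$. With formal values, both $\Rightarrow A_n$ and $S_n$ have excess $1/4$.

Now ascend $D$, giving values to semipropositional variables as they appear. We maintain two conditions: every ordinary occurrence has positive excess, and the variable of every paired occurrence has value $3/4$. Applications to paired occurrences preserve both conditions. For an ordinary principal sequent there are four cases.

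3.1. The rule is $(\forall\Rightarrow)$. By the choice of formal values and item 1, the instance has the same value as the principal formula.

3.2. The rule is $(\Rightarrow\to)$. The principal formula is a tail or is quantifier-free. So the excess of the principal sequent is the maximum of the excesses of the two new sequents. Choose a premise in which the new sequent has positive excess.

3.3. The rule is $(\to\Rightarrow)$, with a quantifier-free principal formula $A\to B$. Put $|\mathfrak p|=|A\to B|-\varepsilon$, where $\varepsilon>0$ is less than the excess of the principal sequent. Then $\Gamma,\mathfrak p\Rightarrow\Delta$ has positive excess, and $B\Rightarrow\mathfrak p,A$ has excess at least $\varepsilon$.

3.4. The rule is $(\to\Rightarrow)$, with principal formula $\Phi(t,t')\to\Phi'(t,t')$. Put $|\mathfrak p|=3/4$. The new ordinary occurrence has the same excess as the principal sequent.

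In the leaf that we reach, all quantifier-free ordinary occurrences are false under $M$ and the chosen values of the variables. By item 2, every atomic paired occurrence has excess $|C'|-|C|+1/4>0$. So this leaf is not an axiom, a contradiction. ∎

*Proof of Theorem 2.* Since renaming does not change $Q$, we may assume that $D$ is regular. Lemmas 2 and 3 and the union bound give $1\le|Z|\cdot2^{1-2^n}$. Clearly $Q(D)\ge|Z|$.

Formulas $\neg R(\underline n,c,t)$ arise in $D$ only from $T_3$, and no rule duplicates a member within a sequent. So a sequent has at most one member of this form, and $\sigma(D)\ge|Z|$. ∎

**Remark 1.** The leaf found in Lemma 3 has all its quantifier-free sequents false. Hence Theorem 2 remains true if every hypersequent with a valid quantifier-free part is accepted as an axiom.

**Remark 2.** Each weak rule of $G^3$ is the corresponding rule of $G^2$ followed by one of the density rules $(\mathrm{den}_0)$, $(\mathrm{den}_1)$; see the proof of Lemma 1 in [5]. Theorems 1 and 2 therefore give a doubly exponential lower bound for every method of eliminating these rules from $G^2+(\mathrm{den}_0)+(\mathrm{den}_1)$.

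## 4. Transforming $G^3$-proofs into $G^2$-proofs

**Theorem 3.** *Suppose $\mathcal H$ contains at most $\ell$ occurrences of logical symbols, where $\ell\ge1$, and has a $G^3$-proof of height at most $n$. Then in each of $G^1$ and $G^2$ it has a regular proof $D$ with*
$$h(D),\ \sigma(D)\le2^{(\ell+3)4^n}.$$

Put $m(D)=2+\max(h(D),\sigma(D))$. Call a member of a sequent *weak* if it is a $\forall$-formula in the antecedent or an $\exists$-formula in the succedent. Call a sequent or hypersequent *reduced* if all its non-atomic members are weak. A backward application in $G^2$ never removes a reduced sequent, so one copy of such a sequent serves as well as several.

The main step is the following density elimination lemma. Its first substitution is in the style of Ciabattoni and Metcalfe [3]. We then close the resulting leaves by running the given proof a second time, with the two parts of the sequent exchanging roles.

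**Lemma 4.** *Let $\mathcal H'$ and $\mathcal H$ be, respectively,*
$$\mathcal G\mid\Gamma,\mathfrak p\Rightarrow\Delta\mid C\Rightarrow\mathfrak p\quad\text{and}\quad\mathcal G\mid\Gamma,C\Rightarrow\Delta,$$
*or*
$$\mathcal G\mid\Gamma\Rightarrow\mathfrak q,\Delta\mid\mathfrak q\Rightarrow C\quad\text{and}\quad\mathcal G\mid\Gamma\Rightarrow C,\Delta.$$
*Suppose $\mathcal H$ is reduced and does not contain the displayed variable, and $C$ is a weak member with at most $\ell$ logical symbols. Then any regular $G^2$-proof $D$ of $\mathcal H'$ can be transformed into a regular $G^2$-proof $D^*$ of $\mathcal H$ with $m(D^*)\le(m(D)+2^{\ell+1})^3$.*

*Proof.* Denote the displayed variable by $\mathfrak r$. In both cases we can write
$$\mathcal H'=\mathcal G\mid U+(\mathfrak r\Rightarrow)\mid V+(\Rightarrow\mathfrak r),\qquad\mathcal H=\mathcal G\mid U+V.$$

1\. We first make the restriction on the range of $\mathfrak r$ redundant. Start with $C\Rightarrow\mathfrak p$ or $\mathfrak q\Rightarrow C$, and apply rules backward to the newest sequent containing $\mathfrak r$ until it is atomic. Use distinct new proper symbols, and one further new parameter as the term in all weak rules. This gives a tree of height at most $\ell$ with fewer than $2^{\ell+1}$ new sequents.

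In the first case the final sequent is $F\Rightarrow\mathfrak p$, where $F$ is an atomic formula or a variable of type 1. Its falsity implies $|\mathfrak p|<1$. In the second case each final sequent is $\mathfrak q,\Pi\Rightarrow\Sigma$, where $\Pi$ consists of atomic formulas and variables of type 1, and $\Sigma$ is empty or a single atomic formula. Its falsity implies $|\mathfrak q|>0$.

The starting sequent is reduced, so it occurs in every leaf of $D$. Attach this same tree above every leaf, carrying the other sequents along. We get a regular proof $D_1$ with $m_1=m(D_1)\le m(D)+2^{\ell+1}$. The atomic sequents of a leaf of $D_1$ cannot all be false, even if $\mathfrak r$ may take any real value.

Every sequent of $D_1$ that contains $\mathfrak r$ has the form $X+(\mathfrak r\Rightarrow)$ or $Y+(\Rightarrow\mathfrak r)$, where $X$ and $Y$ do not contain $\mathfrak r$. Call $(X,Y)$ a *pair of a leaf* if both of these sequents are atomic and occur in that leaf. We have:

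$(*)$ If an hs-interpretation makes all the $\mathfrak r$-free atomic sequents of a leaf false, then $e(X)+e(Y)\le0$ for some pair $(X,Y)$ of that leaf.

Indeed, otherwise some real $\xi$ is greater than every $-e(X)$ and less than every $e(Y)$ arising from the atomic sequents of the leaf. Putting $|\mathfrak r|=1+\xi$ then makes all these sequents false.

2\. Let $X_0,Y_0$ be sequents that contain no proper symbols of $D_1$. Denote by $D_1[X_0,Y_0]$ the tree obtained by the replacements
$$X+(\mathfrak r\Rightarrow)\ \longmapsto\ X+Y_0,\qquad Y+(\Rightarrow\mathfrak r)\ \longmapsto\ X_0+Y.$$
All rule applications remain correct, since $\mathfrak r$ is neither principal nor proper in any of them.

The root of $D_1[U,V]$ is $\mathcal G\mid U+V\mid U+V$. Deleting one copy of the reduced sequent $U+V$ throughout gives a proof search tree $E$ for $\mathcal H$.

For each $(X,Y)$ that is a pair of some leaf, fix a copy $D^{X,Y}$ of $D_1$ with its proper symbols renamed to new ones. Use disjoint sets of symbols for different pairs. The tree $E^{X,Y}=D^{X,Y}[X,Y]$ has the reduced root
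$$\mathcal G\mid U+Y\mid X+V.$$

If $(X,Y)$ is a pair of a leaf $\mathcal L$ of $D_1$, then all sequents of this root occur in the corresponding leaf of $E$. They also persist under further backward applications. Go through the pairs of $\mathcal L$ one at a time. For each, attach $E^{X,Y}$ to every current leaf at or above that leaf of $E$, carrying the other sequents along. Doing this for every $\mathcal L$ gives $D^*$.

Each $E^{X,Y}$ is used at most once on a branch, so condition (a) of regularity holds. Applications with the same proper parameter come from the same tree $E$ or $E^{X,Y}$, so condition (b) is inherited from $D_1$.

3\. We check that every leaf $\mathcal L^*$ of $D^*$ is an axiom. Suppose that some hs-interpretation makes all its atomic sequents false. These include all atomic sequents on the branch below it.

The branch passes through a leaf of $E$. Applying $(*)$ to the corresponding leaf of $D_1$ gives a pair $(X,Y)$ with
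$$e(X)+e(Y)\le0.$$
The branch also passes through a leaf of $E^{X,Y}$. Applying $(*)$ to the corresponding leaf of $D^{X,Y}$ gives a pair $(X',Y')$ with
$$e(X')+e(Y')\le0.$$
But $X'+Y$ and $X+Y'$ are atomic sequents of $\mathcal L^*$. So $e(X')+e(Y)>0$ and $e(X)+e(Y')>0$, which contradicts the sum of the two displayed inequalities.

4\. There are at most $(m_1-1)^2$ pairs in all. Each of the trees $E$ and $E^{X,Y}$ contributes at most $m_1-2$ to $h(D^*)$ and to $\sigma(D^*)$. Hence
$$m(D^*)\le2+(m_1-2)\bigl(1+(m_1-1)^2\bigr)\le m_1^3.\qquad∎$$

*Proof of Theorem 3.* Put $b_n=2^{(\ell+3)4^n}$. Consider hypersequents in which each member has at most $\ell$ logical symbols, and the non-weak members have at most $\ell$ logical symbols in total. We show by induction on $n$ that if such a hypersequent has a $G^3$-proof of height at most $n$, then it has a regular $G^2$-proof with $m\le b_n$.

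Apply the four shared rules backward as long as possible. This gives a tree of height at most $\ell$ with reduced leaves. By (F2), each leaf has a $G^3$-proof of height at most $n$. After their proper symbols are renamed apart, regular proofs can be joined by a shared rule, preserving regularity and at most doubling the largest value of $m$. So it suffices to prove each leaf with $m\le2^{-\ell}b_n$.

If the leaf is an axiom, then $m=2$. Otherwise $n\ge1$, and its $G^3$-proof ends with a weak rule. The induction hypothesis applies to the premise of that rule. Adding one application of $(\forall\Rightarrow)^2$ or $(\Rightarrow\exists)^2$ gives a regular proof, with $m\le b_{n-1}+1$, of a hypersequent $\mathcal H'$ as in Lemma 4. That lemma yields a proof of the leaf with
$$m\le(b_{n-1}+1+2^{\ell+1})^3\le8b_{n-1}^3\le2^{-\ell}b_{n-1}^4=2^{-\ell}b_n.$$

Finally, keeping all principal sequents turns a regular $G^2$-proof into a regular $G^1$-proof with the same $h$, $Q$, and $\sigma$. Condition (a) ensures that the proper symbols remain fresh. ∎

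**Theorem 4.** *The calculi $G^1$, $G^2$, and $G^3$ prove the same hypersequents without variables of type 0, and in particular the same RPL∀-sentences. On such hypersequents, all the rules of $G^2$ are invertible in $G^2$.*

*Proof.* The equivalence follows from Theorem 3, the last paragraph of its proof, and (F3). The four shared rules are then invertible by (F2). The premise of each weak rule of $G^2$ contains its conclusion, so these rules are invertible too. ∎

The invertibility of $(\to\Rightarrow)$ in $G^2$ was left open in [5, Remark 1].

## 5. Sharpness of the bounds

Members of a succedent occur *positively*, and members of an antecedent *negatively*. Polarity passes to subformulas and is reversed on the left of an implication. Call a hypersequent *narrow* if no implication containing a quantifier occurs in it positively. The sequent $S_n$ is narrow, and backward rule applications preserve narrowness.

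**Theorem 5.** *Suppose a narrow hypersequent has at most $\ell$ logical symbols, where $\ell\ge1$, and a $G^3$-proof with at most $n$ nodes. Then in each of $G^1$ and $G^2$ it has a proof $D$ with $Q(D)\le2^{(\ell+3)4^n}$.*

*Proof.* Let $\widehat G^2$ and $\widehat G^3$ be the variants of $G^2$ and $G^3$ that treat quantifier-free formulas as atomic. That is, every principal formula must contain a quantifier, and a hypersequent is an axiom if its quantifier-free sequents form a valid hypersequent. In these variants, a proof of a narrow hypersequent has only one branch.

The proof of (F2) in [5, Lemmas 3 and 4] needs axioms to be preserved by renaming symbols, adding sequents, deleting non-atomic sequents, splitting a sequent in two, and adding an atom to both sides of a sequent. All of this holds with "quantifier-free" in place of "atomic", so (F2) holds for $\widehat G^3$. With the same replacement, the proofs of Lemma 4 and Theorem 3 apply unchanged to $\widehat G^3$ and $\widehat G^2$.

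We claim the following. Let a narrow $\mathcal H$ be the conclusion of an application of a shared propositional rule with a quantifier-free principal formula. If its one or two premises $\mathcal H_i$ have $\widehat G^3$-proofs of heights $h_i$, then $\mathcal H$ has a $\widehat G^3$-proof of height at most $\sum h_i$.

We use induction on $\sum h_i$. If the sum is 0, then $\mathcal H$ is an axiom. When the principal sequent is quantifier-free, this follows from (F1). Otherwise the only new quantifier-free sequent that a premise can contain is $B\Rightarrow\mathfrak p,A$, which is false for all sufficiently small values of the new variable $\mathfrak p$.

If some $h_i$ is positive, consider the lowest application in that proof, and rename its proper symbol to a new one. Its principal formula contains a quantifier, so this occurrence is inherited from $\mathcal H$ and is present in every premise. Apply the same one-premise rule backward to it in $\mathcal H$ and in each $\mathcal H_i$, with the same proper symbol and term. Denote the results by $\mathcal H'$ and $\mathcal H'_i$.

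Since the rules are repetition-free, the $\mathcal H'_i$ are the premises of an application of the original propositional rule with conclusion $\mathcal H'$. One height has decreased, and by (F2) the other, if there is one, has not increased. The induction hypothesis for $\mathcal H'$ now proves the claim.

By the claim and induction on the given $G^3$-proof, the hypersequent of the theorem has a $\widehat G^3$-proof of height at most $n$. So it has a $\widehat G^2$-proof of height at most $2^{(\ell+3)4^n}$. This proof has one branch, and (F4) completes its leaf without quantifier rules. We pass from $G^2$ to $G^1$ as before. ∎

**Theorem 6.** *Let $i\in\{1,2\}$. Consider RPL∀-sentences and hypersequents that have at most $n$ logical symbols and a $G^3$-proof with at most $n$ nodes. Each of the following quantities is $2^{2^{\Theta(n)}}$:*

(1) *the maximum, over such sentences, of the least $\sigma(D)$ of a regular $G^i$-proof $D$;*

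(2) *the maximum, over such narrow hypersequents, of the least $Q(D)$ of a $G^i$-proof $D$.*

*Proof.* The upper bounds are Theorems 3 and 5. For the lower bounds, apply Theorems 1 and 2 to $A_k$ and $S_k$ with $k=\lfloor\varepsilon n\rfloor$, where $\varepsilon>0$ is a sufficiently small constant. ∎

## 6. Conclusion

The prenex restriction in Theorem 5 of [5] can be dropped. The preservation of $Q$ that accompanies it cannot be replaced, for general sentences, by any bound of the form $2^{2^{o(Q)}}$. This already fails for Ł∀-sentences that differ only in one numeral. In particular, no proof search tactic for $G^1$ or $G^2$ can make up for the repetition in their rules.

Two problems remain open.

1. Determine the worst-case growth of the number of nodes in passing from $G^3$ to $G^1$ or $G^2$, and that of $Q$ for hypersequents that are not narrow. Theorem 2 gives a doubly exponential lower bound, while the height bound of Theorem 3 gives only a triply exponential upper bound.

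2. Determine the cost of passing from $G^3$ to GŁ∀. Our lower bound does not cover GŁ∀, because its rules (split) and (mix) can separate the two formulas of a paired occurrence.
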